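\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm, booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of Strong Convexity in Private Survey Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Chen, Pasupathy and Awan that the variance objective of privacy-aware stratified sampling is strongly convex under the Laplace, Discrete Laplace (DLap) and Truncated-Uniform-Laplace (TuLap) mechanisms. Only the Laplace case is difficult. Using the Taylor series of the exponential and the logarithm, we write the Laplace noise term as an affine function plus a nonnegative combination of negative powers of a shifted sample size. Each of these powers is convex, and the first one supplies an explicit modulus of strong convexity. The proof does not differentiate the Laplace term and needs no auxiliary inequality.
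\end{abstract}

\section{Introduction} \label{sec:intro}

Differential privacy (DP), due to \citet{dwork2006}, protects individuals by randomizing what is released about them. In a survey, the random choice of respondents contributes to this protection \citep{kasiviswanathan2011}, so the noise needed for a given guarantee depends on the sampling rate. The classical problem of dividing a sample among strata \citep{neyman1934} then acquires a new feature: enlarging the sample from a stratum makes each of its responses noisier.

\citet{chen2025} formulate this allocation problem for three noise distributions. Their main theorem states that the resulting variance is a strongly convex function of the sample sizes, and their method for finding an optimal design rests on it. For DLap and TuLap noise the theorem is immediate. For Laplace noise it comes down to the convexity of
\begin{equation} \label{eq:phi}
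    \varphi_c(x) = \frac{1}{x \log^2(1+c/x)}, \qquad x>0,
\end{equation}
where $c>0$ is a constant. The second derivative of $\varphi_c$ consists of terms of both signs that nearly cancel for large $x$, and most of the original proof is spent determining the sign of their sum.

The cancellation disappears when $\varphi_c$ is expanded in powers of $x+c$:
\begin{equation} \label{eq:expansion}
    \varphi_c(x) = \frac{x+c}{c^2} + \frac{1}{12(x+c)} + \sum_{j \geq 2} \frac{b_j}{(x+c)^j}, \qquad b_j \geq 0.
\end{equation}
Every term on the right is convex, and the second is strongly convex on bounded intervals. Deriving \eqref{eq:expansion} takes a few lines, and no $b_j$ has to be computed. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \citet{chen2025} & This note \\
\midrule
Starting point & Hessian of the objective & $e^t+e^{-t}-2 = c^2/(x(x+c))$ \\
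Manipulation & two substitutions, a completed square & one series put into another \\
Sign argument & auxiliary function, three more derivatives & all coefficients are nonnegative \\
Outcome & positive Hessian & explicit modulus \\
\bottomrule
\end{tabular}
\caption{Two proofs of the Laplace case, where $t=\log(1+c/x)$}
\label{tab:compare}
\end{table}

\textbf{Contributions:} The strong convexity theorem belongs to \citet{chen2025}. This note adds the following:
\begin{itemize}
    \item We give a shorter, self-contained proof that covers all three mechanisms, general weights and every privacy level. It includes pure Laplace noise, where the data variances vanish and provide no curvature.
    \item We read off an explicit modulus from the same proof, and use it to bound the distance between the continuous and integer optima.
\end{itemize}

\textbf{Organization:} Section~\ref{sec:background} recalls the facts about convexity that we use, and Section~\ref{sec:setup} defines the objectives. Section~\ref{sec:theory} states the theorem and two consequences, and Section~\ref{sec:discussion} comments on the method. Complete proofs are in Appendix~\ref{app:proofs}, whose first two proofs make up the whole argument for the theorem.

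\textbf{Related Work:} The only earlier proof of the theorem that we know is that of \citet{chen2025}; our comparisons refer to their arXiv text of January 2025. We keep their reduction to one coordinate and their treatment of DLap and TuLap. The variable $t$ also occurs in their auxiliary lemma. Whether subsampling improves accuracy at a fixed privacy level is studied by \citet{hu2021} and \citet{miranda2026}.

The series in \eqref{eq:expansion} is classical in another subject. With $p=c/(x+c)$, the quotient $c^2\varphi_c(x)/(x+c)$ equals $p^2/[(1-p)\log^2(1-p)]$. This function generates the coefficients $1, 0, \frac1{12}, \frac1{12}, \frac{19}{240}, \ldots$ of St\"ormer's method for second-order differential equations \citep{henrici1962, hairer1993}. We claim no novelty for the series or for the signs of its coefficients, only for its use in this problem.

There is also a link with the logarithmic mean $L=c/\log(1+c/x)$ of $x$ and $x+c$, since $\varphi_c=L^2/(c^2x)$. \citet{qi2007} show that $L$ is a Bernstein function of $x$, and \citet{qi2013} give an integral representation of it. An inequality of Shenton and Kemp, revisited by \citet{sandor2025}, amounts to $0<\varphi_c(x)-(x+c)/c^2<1/(12x)$, which bounds the values of $\varphi_c$ but not its curvature. Expanding a hyperbolic function of $t$, as we do, is the familiar way to prove that $L$ exceeds the geometric mean. Our proof relies on none of these results.

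\section{Background} \label{sec:background}

Privacy enters only through the form of the objectives, so the background needed is about convexity.

\begin{definition}[Strong Convexity]
A function $g$ on a convex set $C \subseteq \mathbb{R}^k$ is strongly convex with modulus $m>0$ if $g(x)-\frac m2\|x\|_2^2$ is convex on $C$.
\end{definition}

We use two elementary facts.
\begin{itemize}
    \item[(F1)] A finite or pointwise convergent sum of convex functions with nonnegative coefficients is convex, since the defining inequalities can be added.
    \item[(F2)] For $c \geq 0$ and $j \geq 1$, the function $(x+c)^{-j}$ is convex on $x>0$. On $(0,\eta]$, the function $(x+c)^{-1}$ is strongly convex with modulus $2/(\eta+c)^3$, the minimum of its second derivative.
\end{itemize}

\section{Problem Setup} \label{sec:setup}

We take the model of \citet{chen2025} as given. A population has $k$ strata, and stratum $i$ has size $N_i>0$, data variance $\sigma_i^2 \geq 0$ and weight $\alpha_i$. A total sample size $\eta>0$ is to be divided among the strata, so the continuous designs form the set
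\[
    C = \Big\{ x \in \mathbb{R}^k : x_i>0 \text{ for all } i, \ \sum_{i=1}^k x_i=\eta \Big\} \subseteq (0,\eta]^k.
\]
For a privacy parameter $\epsilon>0$ and a sensitivity $\Delta f>0$, put
\[
    c_i = \big(e^{\epsilon/\Delta f}-1\big) N_i > 0.
\]
To account for subsampling, the noise added to each response from stratum $i$ has scale $1/\log(1+c_i/x_i)$. The variance objective is
\begin{equation} \label{eq:objective}
    g(x) = \sum_{i=1}^k \alpha_i^2 \left[ \frac{\sigma_i^2}{x_i} + v_i(x_i) \right],
\end{equation}
where $v_i(x_i)$ is the variance of that noise divided by $x_i$. The choice $\alpha_i=N_i$ corresponds to estimating the population mean, and $\alpha_i=1$ to A-optimal design.

\begin{example}[The Three Mechanisms] \label{ex:mechanisms}
Written in terms of $c_i$, the objectives of \citet{chen2025} are \eqref{eq:objective} with
\begin{itemize}
    \item $v_i(x) = 2\varphi_{c_i}(x)$ for the Laplace mechanism;
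    \item $v_i(x) = 2(x+c_i)/c_i^2$ for DLap;
    \item $v_i(x) = 2(x+c_i)/c_i^2 + 1/(12x)$ for TuLap.
\end{itemize}
\end{example}

\section{Theoretical Results} \label{sec:theory}

Section~\ref{sec:convexity} contains the main theorem. Sections~\ref{sec:closed} and~\ref{sec:integer} apply it to continuous and integer designs.

\subsection{Strong Convexity} \label{sec:convexity}

\begin{theorem}[Strong Convexity: \citet{chen2025}, with an explicit modulus] \label{thm:main}
Let $g$ be any of the three objectives in Example~\ref{ex:mechanisms}, and set
\[
    m_i = \alpha_i^2 \left( \frac{2\sigma_i^2}{\eta^3} + \kappa_i \right), \qquad
    \kappa_i =
    \begin{cases}
        1/\big(3(\eta+c_i)^3\big) & \text{for Laplace}, \\
        0 & \text{for DLap}, \\
        1/(6\eta^3) & \text{for TuLap}.
    \end{cases}
\]
Then $g(x)-\frac12\sum_i m_i x_i^2$ is convex on $(0,\eta]^k$. In particular, suppose that the weights are nonzero and, for DLap only, that the variances $\sigma_i^2$ are positive. Then $g$ is strongly convex on $C$ with modulus $m=\min_i m_i>0$.
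\end{theorem}

\begin{proof}[Proof Sketch]
By \eqref{eq:expansion}, under all three mechanisms the $i$th summand of $g$ is an affine function plus a nonnegative combination of negative powers of $x_i$ and $x_i+c_i$. All of these are convex, and the powers with exponent $-1$ give the modulus.
\end{proof}

The nondegeneracy conditions are implicit in the original statement. The next remark shows that Theorem~\ref{thm:main} covers every input for which strong convexity is true.

\begin{remark} \label{rem:degenerate}
For $k \geq 2$, the objective is strongly convex on $C$ if and only if at most one $m_i$ is zero. Indeed, $m_i=0$ means that $\alpha_i=0$, or that the mechanism is DLap and $\sigma_i=0$. In both cases the $i$th summand is affine. With two such strata, $g$ is affine along any segment that moves sample from one to the other. If instead only $m_k$, say, is zero, then each direction $d$ with $\sum_i d_i=0$ satisfies $\|d\|_2^2 \leq k\sum_{i<k} d_i^2$ by Cauchy--Schwarz. Hence $\frac12\sum_i m_ix_i^2$, and with it $g$, has modulus $\min_{i<k} m_i/k$ on $C$.
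\end{remark}

\subsection{Closed-Form Solution for Pure Laplace Noise} \label{sec:closed}

Since the argument treats the noise term by itself, it also recovers the proportional allocation found by \citet{chen2025}.

\begin{proposition}[Pure Laplace Design: \citet{chen2025}] \label{prop:pure}
For the Laplace mechanism with $\alpha_i=N_i$ and $\sigma_i=0$ for all $i$, the unique minimizer of $g$ on $C$ is $x_i^*=\eta N_i/N$, where $N=\sum_i N_i$.
\end{proposition}

\begin{proof}[Proof Sketch]
The objective is a weighted sum of values of one strictly convex function at the sampling rates $x_i/N_i$. By Jensen's inequality, the rates should be equal.
\end{proof}

\subsection{Locating the Optimal Integer Design} \label{sec:integer}

Let $\eta \geq k$ be an integer, and let $D=C\cap\mathbb{Z}^k$ be the set of integer designs.

\begin{proposition}[Search Radius] \label{prop:radius}
If $m=\min_i m_i>0$, then $g$ has a unique minimizer $x^*$ on $C$. For any $n^0 \in D$, every minimizer $n^*$ of $g$ on $D$ satisfies
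\[
    \|n^*-x^*\|_2 \leq r = \sqrt{2\big(g(n^0)-g(x^*)\big)/m}.
\]
Thus a search over the points of $D$ within distance $r$ of $x^*$ returns an integer-optimal design.
\end{proposition}

\begin{proof}[Proof Sketch]
The objective grows at least quadratically away from $x^*$, so every design outside the ball is worse than $n^0$.
\end{proof}

\begin{remark}
This search strategy is due to \citet{chen2025}, who take for $n^0$ the best rounding of $x^*$. In place of $m$ they use the least eigenvalue $\lambda$ of the Hessian at $x^*$, but that radius can be too small. Take DLap with $k=2$ and $\eta=5$, and let $u=(\frac32,\frac72)$, $\alpha_i^2=u_ic_i^2/2$ and $\sigma_i^2=2u_i^2/c_i^2$. Then $g(x)-g(u)=\sum_i u_i(x_i-u_i)^2/x_i$, so $x^*=u$, $\lambda=2$ and $n^0=(2,3)$. The squared radius computed from $\lambda$ is $23/48$, whereas every integer point has squared distance at least $1/2$ from $u$.
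\end{remark}

\section{Discussion} \label{sec:discussion}

The expansion \eqref{eq:expansion} explains why the three mechanisms behave alike. Twice its affine part is exactly the DLap noise term. TuLap adds one negative power to that term, and Laplace adds a series of negative powers with nonnegative coefficients.

The modulus $m$ holds on the whole feasible set, so it can be far below the curvature near the optimum, and the radius in Proposition~\ref{prop:radius} is then conservative. Keeping more terms of \eqref{eq:expansion} gives a larger modulus for Laplace noise. It would be interesting to know which other noise distributions and privacy definitions lead to an expansion of the same kind.

\appendix
\section{Proofs and Technical Details} \label{app:proofs}

\begin{lemma} \label{lem:expansion}
For each $c>0$ there are constants $b_2,b_3,\ldots \geq 0$, depending only on $c$, such that \eqref{eq:expansion} holds for all $x>0$.
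\end{lemma}

\begin{proof}
Put $y=x+c$ and $t=\log(y/x)$. Then $e^t+e^{-t}-2 = y/x+x/y-2 = c^2/(xy)$, so
\[
    \varphi_c(x) = \frac{1}{xt^2} = \frac{y}{c^2}\cdot\frac{e^t+e^{-t}-2}{t^2}
    = \frac{y}{c^2}\left( 1+\frac{2t^2}{4!}+\frac{2t^4}{6!}+\cdots \right).
\]
Since $0<c/y<1$, we also have
\[
    t = -\log\left(1-\frac cy\right) = \frac cy+\frac{c^2}{2y^2}+\frac{c^3}{3y^3}+\cdots.
\]
Substitute the second series into the first. All terms are nonnegative, so we may multiply out and collect powers of $y$, and the resulting coefficients are nonnegative. The term $1$ gives $y/c^2$, the leading part $c^2/y^2$ of $t^2$ gives $1/(12y)$, and every other contribution is a multiple of $y^{-j}$ with $j\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under each mechanism, $v_i(x)-\kappa_ix^2/2$ is convex on $(0,\eta]$. For Laplace, Lemma~\ref{lem:expansion} and (F1)--(F2) show that $v_i$ is $1/(6(x+c_i))$ plus a convex function. For TuLap, $v_i$ is $1/(12x)$ plus an affine function. In these two cases (F2) gives the modulus $\kappa_i$. For DLap, $v_i$ is affine and $\kappa_i=0$.

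By (F2), $\sigma_i^2/x-\sigma_i^2x^2/\eta^3$ is also convex on $(0,\eta]$. Add these two convex functions of $x_i$, multiply by $\alpha_i^2$ and sum over $i$. This shows that $g(x)-\frac12\sum_i m_ix_i^2$ is convex on $(0,\eta]^k$. Adding the convex function $\frac12\sum_i(m_i-m)x_i^2$ and restricting to the convex subset $C$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Let $\beta=e^{\epsilon/\Delta f}-1$, so that $N_i\varphi_{c_i}(x_i)=\varphi_\beta(x_i/N_i)$. Lemma~\ref{lem:expansion} shows that $\varphi_\beta$ is strictly convex. For $x \in C$, Jensen's inequality gives
\[
    g(x) = 2N\sum_{i=1}^k \frac{N_i}{N}\,\varphi_\beta\!\left(\frac{x_i}{N_i}\right) \geq 2N\varphi_\beta\!\left(\frac{\eta}{N}\right),
\]
with equality exactly when $x_i/N_i=\eta/N$ for all $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Each summand of $g$ is continuous and nonnegative. Because $m_i>0$, the $i$th summand tends to infinity as $x_i\to0$; in the Laplace case this uses $x\log^2(1+c/x)\to0$. Hence $g$ attains its minimum on $C$ at some $x^*$.

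The set $C$ is open in its hyperplane, so $\nabla g(x^*)$ is orthogonal to $x-x^*$ for every $x\in C$. The tangent inequality at $x^*$ for the convex function $g(x)-\frac m2\|x-x^*\|_2^2$ therefore reads
\[
    g(x) \geq g(x^*)+\frac m2\|x-x^*\|_2^2, \qquad x\in C.
\]
This proves that $x^*$ is unique. Taking $x=n^*$ and using $g(n^*)\leq g(n^0)$ gives $\|n^*-x^*\|_2\leq r$.
\end{proof}

\end{document}
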